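\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A sharp threshold for the loss of accuracy in spectral differentiation on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev coefficients of many analytic functions can be computed with small relative error, and it has been suggested that the expansion can then be differentiated repeatedly without loss of accuracy. Fourier series do have this property. We show that on an interval no linear expansion in smooth functions has it, redundant or not, and we determine how small the loss can be. We consider worst-case relative errors $\epsilon$ in the coefficients and measure their effect in the $L^2$ norm with Chebyshev weight. Let $L_s\ge1$ be nondecreasing. The main result is that an expansion with error at most $\epsilon\,[(CL_s)^s\|f^{(s)}\|+M_s\|f\|]$ in the $s$-th derivative, for all $s$ and all entire $f$ and for some constants $C$ and $M_s$, exists if and only if $\sum 1/(sL_s)<\infty$. Thus a loss factor $(C\log(s+2))^s$ cannot be achieved, whereas $(C\log^{1+\delta}(s+2))^s$ can for each $\delta>0$. When the series converges, the bound is attained with $M_s=C^ss!$ by an orthonormal basis of polynomials whose coefficients follow from the Chebyshev coefficients by FFTs. We also show that, in any linear expansion, a generic entire function suffers a superexponential loss along a sequence of orders.
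\end{abstract}

{\bf Keywords:} spectral differentiation, relative accuracy, quasianalytic classes, polynomial wavelets.

\vspace{0.05in}

{\bf AMS classifications:} 65D25, 65G50, 42C15, 26E10.

\section{Introduction}

If each Fourier coefficient of a smooth periodic function is known with relative error $\epsilon$, then Parseval's identity shows that each derivative is known with relative $L^2$ error $\epsilon$. A single list of floating point numbers represents the function and all its derivatives to working precision. The purpose of this paper is to find out how close one can come to this on an interval.

The question is prompted by work of Wang and Huybrechs \cite{WH}. They compute Chebyshev coefficients with small relative error by integrating over suitable ellipses, and they conclude that the resulting expansion can be differentiated without loss. Their experiments confirm this for $e^x$ and $\cos x$. We shall see that the conclusion fails for their third test function, and, more importantly, that no change of basis can make it true in general. We first review related work.

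\subsection{Rounding errors in spectral differentiation}

Chebyshev differentiation magnifies rounding errors near the endpoints \cite{BE}. A standard remedy is the change of variables of Kosloff and Tal-Ezer \cite{KT}, whose effect on rounding errors is analyzed in \cite{DS,Vis}. These studies concern particular methods, with errors in real function samples. In that setting some loss is inevitable even for periodic functions.

Samples in the complex plane remove this source of error. Bornemann \cite{Bor} showed that for large classes of analytic functions a Cauchy integral over a well chosen circle gives a high derivative at one point to nearly full accuracy, and \cite{WH} carries this over to Chebyshev coefficients. What remains is the error caused by storing the function as an expansion. We are not aware of an earlier lower bound for this error that applies to all expansions.

\subsection{Expansions in spaces of smooth functions}

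Stability under relative perturbations of the coefficients is what analysts call unconditionality. Spline bases that are unconditional in a finite range of Sobolev spaces go back to Ciesielski and Figiel \cite{CF}, and Rychkov's reproducing formula \cite{Ryc} treats all orders at once. These works do not determine how the constants must grow with the order, and that growth is our subject.

The basis that attains our bound is of a known type. It consists of periodized Meyer wavelets \cite{Dau,OO} in the variable $\arccos x$, as in the constructions of polynomial wavelets in \cite{KPS,PST}. Kyriazis, Petrushev and Xu \cite{KPX} use related frames to characterize weighted smoothness spaces. We need a window with subexponentially decaying Fourier transform, and we construct it as Ivanov, Petrushev and Xu do \cite{IPX}, following \cite{DH}. The idea of describing ordinary Sobolev spaces by polynomial approximation with improved accuracy near the endpoints is in Dyn'kin \cite{Dyn}, and it goes back to Timan and Dzyadyk. Our contribution on this side is an estimate with the right dependence on the order.

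\subsection{Main results and outline}

We use the norm
\[
\|f\|^2=\frac1\pi\int_{-1}^1\frac{|f(x)|^2}{\sqrt{1-x^2}}\,dx=\frac1{2\pi}\int_0^{2\pi}|f(\cos\theta)|^2\,d\theta .
\]
Let $\mathcal H$ be the space of entire functions with the topology of locally uniform convergence. A \emph{linear expansion} consists of functions $\varphi_k\in C^\infty[-1,1]$ and continuous linear functionals $c_k$ on $\mathcal H$ such that
\begin{equation}\label{eq:expansion}
f=\sum_{k=0}^\infty c_k(f)\varphi_k,\qquad f\in\mathcal H,
\end{equation}
in the sense of distributions on $(-1,1)$. The $\varphi_k$ need not be polynomials, nor linearly independent. The $c_k$ may involve integrals, values and derivatives anywhere in the complex plane.

Relative errors of size $\epsilon$ in the coefficients change the $s$-th derivative of the partial sums, in the worst case, by $\epsilon E_s(f)$, where
\begin{equation}\label{eq:E}
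E_s(f)=\sup_{N}\ \sup_{|\delta_k|\le1}\Big\|\sum_{k=0}^N\delta_kc_k(f)\varphi_k^{(s)}\Big\|\in[0,\infty].
\end{equation}
The $\delta_k$ are complex; restricting them to be real changes $E_s$ by at most a factor $2$. The corresponding \emph{condition number} is $\kappa_s(f)=E_s(f)/\|f^{(s)}\|$. We use the same notation for any other $f$ whose coefficients are defined.

\begin{theorem}\label{thm:main}
Let $1\le L_1\le L_2\le\cdots$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{s=1}^\infty\frac1{sL_s}<\infty$.
\item[(b)] There are a linear expansion and a constant $C$ such that, for all sufficiently large $s$,
\[
\limsup_{\zeta\in\mathbb C,\ |\zeta|\to\infty}\kappa_s(e^{\zeta x})\le(CL_s)^s .
\]
\item[(c)] There are an orthonormal basis of polynomials $\varphi_k$, with $\deg\varphi_k\le8k/3$, and a constant $C$ such that
\begin{equation}\label{eq:upper}
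E_s(f)\le(CL_s)^s\|f^{(s)}\|+C^ss!\,\|f\|
\end{equation}
for all $s\ge1$ and all $f\in C^\infty[-1,1]$.
\end{enumerate}
\end{theorem}

Statement (a) is the Denjoy--Carleman condition for the class of functions with derivatives bounded by $s!(CL_s)^s$ not to be quasianalytic. It fails for constant $L_s$, so no linear expansion loses only a bounded number of digits per differentiation. It still fails for $L_s=\log(s+2)$, and it holds for $L_s=\log^{1+\delta}(s+2)$ with $\delta>0$.

Clearly (c) implies (b). This remains so for any linear expansion and with any constants $M_s$ in place of $C^ss!$, so a larger last term in \eqref{eq:upper} does not move the threshold.

In Theorem~\ref{thm:main} the badly conditioned function may depend on $s$. Our second result concerns a fixed function.

\begin{theorem}\label{thm:generic}
For every linear expansion, the nonzero entire functions with
\[
\limsup_{s\to\infty}\left(\frac{E_s(f)}{\max_{0\le j\le s}\|f^{(j)}\|}\right)^{1/s}=\infty
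\]
form a dense $G_\delta$ subset of $\mathcal H$.
\end{theorem}

We compute the condition of Chebyshev differentiation in \S\ref{sec:cheb}. In \S\ref{sec:lower} we prove that (b) implies (a), together with Theorem~\ref{thm:generic}. In \S\ref{sec:upper} we prove that (a) implies (c). Coefficients obtained from contour integrals are treated in \S\ref{sec:contour}, and \S\ref{sec:conclusion} lists some open questions.

\section{The condition of Chebyshev differentiation}\label{sec:cheb}

Let $f=\sum'a_kT_k$ be the Chebyshev expansion, where the prime halves the first term.

\begin{lemma}\label{lem:cheb}
If $f$ is analytic near $[-1,1]$, then its Chebyshev expansion satisfies
\[
E_s(f)=\Big\|{\sum_{k\ge0}}'|a_k|T_k^{(s)}\Big\|.
\]
\end{lemma}
\begin{proof}
The Chebyshev coefficients of $T_k'$, and hence those of $T_k^{(s)}$, are nonnegative. By Parseval's identity the norm in \eqref{eq:E} is largest when $\delta_ka_k=|a_k|$, and it then increases with $N$.
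\end{proof}

\begin{example}
The Chebyshev coefficients of $e^x$ are positive. Hence $\kappa_s(e^x)=1$ for all $s$, in agreement with \cite[\S5]{WH}.
\end{example}

\begin{example}\label{ex:pole}
Consider a simple pole at $z\notin[-1,1]$,
\begin{equation}\label{eq:kernel}
K_z(x)=\frac1{z-x}=\frac2{\sqrt{z^2-1}}{\sum_{k\ge0}}'u^{-k}T_k(x),\qquad u=z+\sqrt{z^2-1},\quad|u|>1 .
\end{equation}
Let $a=\frac12(|u|+|u|^{-1})$ be the major semiaxis of the Bernstein ellipse through $z$. Lemma~\ref{lem:cheb} gives
\[
E_s(K_z)=\left|\frac{a^2-1}{z^2-1}\right|^{1/2}\|K_a^{(s)}\|,\qquad
\lim_{s\to\infty}\kappa_s(K_z)^{1/s}=\frac{\operatorname{dist}(z,[-1,1])}{a-1}.
\]
The limit exceeds $1$ for every nonreal $z$. In effect, rounding moves the pole along its ellipse to the point nearest the interval.

The loss is also unbounded for fixed $s\ge1$. If $z=ir$ and $r\to0$, then $\|K_a^{(s)}\|^2\asymp r^{-4s-3}$ and $\|K_z^{(s)}\|^2\asymp r^{-2s-1}$, so that $\kappa_s(K_{ir})\asymp r^{-s}$.
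\end{example}

\begin{example}
The third test function in \cite[\S5]{WH} is $f(x)=(x+1)/(x^2+4)$. Partial fractions and \eqref{eq:kernel} give
\[
|a_k|\ge\frac{(2+\sqrt5)^{-k}}{\sqrt5},\qquad\|f^{(s)}\|\le\frac{\sqrt5}2\,\frac{s!}{2^{s+1}} .
\]
Thus $E_s(f)\ge\|K_{\sqrt5}^{(s)}\|/\sqrt5$. Keeping only the range $|\theta|\le0.1$ in this norm, we find $\kappa_s(f)\ge1.61^s/10$. In particular $\kappa_{100}(f)>10^{19}$.
\end{example}

\begin{remark}
No orthonormal basis satisfies \eqref{eq:upper} without the last term. Indeed, we would have $E_{n+1}(f)=0$ for each polynomial $f$ of degree $n$, so $f$ would be a combination of basis elements of degree at most $n$. The basis would then consist of multiples of the $T_k$, which Example~\ref{ex:pole} rules out.
\end{remark}

\section{A lower bound for all linear expansions}\label{sec:lower}

We look at the terms that represent a thin boundary layer $e^{\omega(x-1)}$. On the scale of the layer, the $s$-th derivatives of the relevant functions $\varphi_k$ cannot be much smaller than $1/s!$. Stability then forces their coefficients to be very small for $e^{\zeta(x-1)}$ with $|\zeta|\ll\omega$. But the coefficients are analytic in $\zeta$, and Jensen's inequality limits how small they can be.

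\subsection{An inequality at the endpoint}

The first step is a weighted variant of Gorny's inequality \cite{Gor}.

\begin{lemma}\label{lem:gorny}
Let $n>p\ge1$ be integers, $R\ge1$ and $Y=Rn^2/p^2$. If $g\in C^n[0,Y]$ and $|g(y)|\le B(1+y)^2$ on $[0,Y]$, then
\[
\frac{|g^{(p)}(0)|}{p!}\le81e^{4p}R^{2-p}\left(B+\frac{Y^{n-1}}{(n-1)!}\int_0^Y|g^{(n)}(y)|\,dy\right).
\]
\end{lemma}
\begin{proof}
Let $B'$ be the expression in parentheses and let $q$ be the Taylor polynomial of $g$ of degree $n-1$ at $0$. Then $|q(y)|\le B'(1+y)^2$ on $[0,Y]$.

The function $Q(t)=q(Y\sin^2(t/\sqrt Y))$ is an even trigonometric polynomial with frequencies at most $a=2p/\sqrt R$, and $|Q(t)|\le B'(1+t^2)^2$ for real $t$. The maximum principle for $e^{iat}Q(t)/(t+i)^4$ gives
\[
|Q(t)|\le B'|t+i|^4e^{a\Im t},\qquad\Im t\ge0 .
\]
We have $R\le Y$, and $|\arcsin w|\le\frac\pi2|w|$ for $|w|\le1$. Hence each complex $y$ with $|y|=R$ equals $Y\sin^2(t/\sqrt Y)$ for some $t$ with $\Im t\ge0$ and $|t|\le2\sqrt R$. Therefore $|q(y)|\le81B'R^2e^{4p}$ on this circle. Cauchy's estimate for $q^{(p)}(0)=g^{(p)}(0)$ finishes the proof.
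\end{proof}

\subsection{Expansions of exponential functions}

Both lower bounds follow from the next statement. Its constants are the same for all expansions.

\begin{proposition}\label{prop:key}
Let $1\le A_1\le A_2\le\cdots$ with $\sum1/(jA_j)=\infty$. There are an integer $J$ and numbers $\Omega\ge1$ and $0<\tau<1$, depending only on this sequence, with the following property. For every linear expansion, every integer $p\ge3$ and every $\omega\ge\Omega p$, there are $j\in\{1,\dots,J\}$ and $\zeta$ with $|\zeta-\omega|\le\omega$ such that
\begin{equation}\label{eq:key}
E_s(e^{\zeta x})>\big(A_j\max\{|\zeta|,\tau\omega\}\big)^s\,\|e^{\zeta x}\|,\qquad s=jp .
\end{equation}
\end{proposition}
\begin{proof}
Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Let $C_0\ge1$ be the constant in \eqref{eq:sum} below, which depends only on $\chi$. Put
\[
R=(1944\,e^5C_0A_1)^3,\qquad\theta_j=\frac1{2e^2RjA_j}.
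\]
Since $\sum\theta_j=\infty$, we can choose $J$ with
\begin{equation}\label{eq:J}
\frac1\pi\sum_{j=3}^J\theta_j\ge1+3\log\frac1{\theta_3}.
\end{equation}
Set $\tau=\theta_J$ and $\Omega=RJ^2$. Suppose that for some expansion, $p$ and $\omega$, inequality \eqref{eq:key} fails for all admissible $j$ and $\zeta$.

\emph{Step 1: rescaling.} Put $h=p/\omega\le1/\Omega$ and $f_\mu(x)=e^{\omega\mu(x-1)}$. For $|\mu-1|\le1$, $\mu\ne0$, the bound $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$ gives $\|f_\mu\|\le(h/\Re\mu)^{1/4}$. Writing $t=\max\{|\mu|,\tau\}$, our assumption implies
\begin{equation}\label{eq:assume}
h^sE_s(f_\mu)\le(h/\Re\mu)^{1/4}(A_jpt)^s,\qquad s=jp,\quad1\le j\le J .
\end{equation}
Define
\[
\psi_k(y)=\int_0^1\chi(u)\,\varphi_k\big(1-h(y+u)\big)\,du,\qquad0\le y\le\Omega .
\]
Up to sign, $\psi_k^{(s)}(y)$ and $\psi_k^{(s+1)}(y)$ are the integrals of $h^s\varphi_k^{(s)}(1-h(y+u))$ against $\chi$ and $\chi'$. At the points $x$ involved we have $1-x^2\le2h(1+y)$, so for any function $v$,
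\[
\int_0^1\big|v\big(1-h(y+u)\big)\big|^2du\le\pi\left(\frac{2(1+y)}h\right)^{1/2}\|v\|^2 .
\]
We apply this to the sums in \eqref{eq:E}, choosing the $\delta_k$ so that all terms of the resulting integral are nonnegative. With the Cauchy--Schwarz inequality and \eqref{eq:assume} we obtain
\begin{equation}\label{eq:sum}
\sum_k|c_k(f_\mu)|\Big(|\psi_k^{(s)}(y)|+|\psi_k^{(s+1)}(y)|\Big)\le C_0\left(\frac{1+y}{\Re\mu}\right)^{1/4}(A_jpt)^s .
\end{equation}

\emph{Step 2: selection of terms.} Let
\[
b_k=\frac{\psi_k^{(2p)}(0)}{p!},\qquad
B_k=|\psi_k^{(p)}(0)|+\int_0^\Omega\frac{|\psi_k^{(p+1)}(y)|}{(1+y)^2}\,dy .
\]
Then $|\psi_k^{(p)}(y)|\le B_k(1+y)^2$ on $[0,\Omega]$. By \eqref{eq:sum} with $j=\mu=1$,
\begin{equation}\label{eq:B}
\sum_k|c_k(f_1)|B_k\le3C_0(A_1p)^p .
\end{equation}
The number $b_k$ is the integral of $\varphi_k$ against a test function that does not depend on $k$. Since $f_1(1-hy)=e^{-py}$, the expansion \eqref{eq:expansion} gives
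\[
\sum_kc_k(f_1)b_k=\frac{p^{2p}}{p!}\int_0^1\chi(u)e^{-pu}\,du\ge\beta,\qquad\beta:=(p/e)^p .
\]
Choose $N$ so that the sum over $k\le N$ has modulus at least $3\beta/4$.

Let $\eta=81e^{4p}R^{2-p}$. As $R^{2-p}\le R^{-p/3}$, the choice of $R$ ensures that
\begin{equation}\label{eq:eta}
24\,C_0\,\eta\,(eA_1)^p\le1 .
\end{equation}
By \eqref{eq:B} and \eqref{eq:eta}, the terms with $|b_k|\le2\eta B_k$ contribute at most $\beta/4$. Let $\mathcal I$ be the set of the other indices $k\le N$, and put
\[
\ell(\mu)=\frac1\beta\sum_{k\in\mathcal I}c_k(f_\mu)b_k .
\]
Then $|\ell(1)|\ge\frac12$, and $\ell$ is entire because the $c_k$ are continuous on $\mathcal H$.

\emph{Step 3: $\ell$ is small near the origin.} Let $3\le j\le J$, $s=jp$ and $n=s-p$, so that $Y=R(j-1)^2\le\Omega$. Apply Lemma~\ref{lem:gorny} to $g=\psi_k^{(p)}$. For $k\in\mathcal I$ the term $\eta B_k$ is less than $|b_k|/2$, and so
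\[
|b_k|\le2\eta\,\frac{Y^{n-1}}{(n-1)!}\int_0^Y|\psi_k^{(s)}(y)|\,dy .
\]
We multiply by $|c_k(f_\mu)|$, sum, and use \eqref{eq:sum}:
\[
|\ell(\mu)|\le2C_0\eta e^p\,p^{-p}(1+Y)^{1/4}\frac{Y^n}{(n-1)!}\,\frac{(A_jpt)^s}{(\Re\mu)^{1/4}} .
\]
Here $2C_0\eta e^p\le1$, $(1+Y)^{1/4}\le(eRj)^p$ and $Y^n/(n-1)!\le n(eY/n)^n\le2^s(eRj/p)^n$. The powers of $p$ cancel, and we arrive at
\begin{equation}\label{eq:flat}
|\ell(\mu)|\le(\Re\mu)^{-1/4}\left(\frac{\max\{|\mu|,\tau\}}{e\theta_j}\right)^{jp},\qquad3\le j\le J .
\end{equation}

\emph{Step 4: Jensen's inequality.} This is the argument behind Carleman's uniqueness theorem \cite{Car}. On the circle $\mu=1-e^{i\theta}$, $|\theta|\le\pi$, we have $|\mu|\le\min\{|\theta|,2\}$, and the mean of $\log\Re\mu$ is $-\log2$.

For $|\theta|>\theta_3$ we use \eqref{eq:flat} with $j=3$, and its last factor is at most $\theta_3^{-3p}$. For $|\theta|\le\theta_3$ we use the largest $j=j(\theta)\le J$ with $|\theta|\le\theta_j$, and the last factor is at most $e^{-jp}$. Since $\int_0^{\theta_3}j(\theta)\,d\theta\ge\sum_{j=3}^J\theta_j$, we get
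\[
-\log2\le\frac1{2\pi}\int_{-\pi}^\pi\log|\ell(1-e^{i\theta})|\,d\theta
\le\frac{\log2}4+p\Big(3\log\frac1{\theta_3}-\frac1\pi\sum_{j=3}^J\theta_j\Big).
\]
By \eqref{eq:J} the right-hand side is at most $\frac14\log2-3$. This is a contradiction.
\end{proof}

\subsection{Consequences}

Note that $\|e^{\zeta x}\|\ge1$, by the symmetry of the weight.

\begin{proof}[Proof that (b) implies (a) in Theorem~\ref{thm:main}]
Suppose that (b) holds for $s\ge p$, where $p\ge3$ and $C\ge1$. For each such $s$ we have $\kappa_s(e^{\zeta x})\le(2CL_s)^s$ on and outside some circle in the $\zeta$-plane. Inside the circle $E_s(e^{\zeta x})$ is bounded, by the maximum principle applied to each sum in \eqref{eq:E}. Hence there are constants $M_s$ with
\begin{equation}\label{eq:Ms}
E_s(e^{\zeta x})\le\big((2CL_s|\zeta|)^s+M_s\big)\|e^{\zeta x}\|,\qquad\zeta\in\mathbb C,\quad s\ge p .
\end{equation}
If (a) fails, then $\sum_j1/(jL_{jp})=\infty$ by monotonicity. Apply Proposition~\ref{prop:key} with $A_j=4CL_{jp}$, and take $\omega\ge\Omega p$ so large that $M_s\le(\tau\omega)^s$ for $p\le s\le Jp$. Then \eqref{eq:key} contradicts \eqref{eq:Ms}.
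\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Write $|f|_s=\max_{j\le s}\|f^{(j)}\|$. The complement of the set in question is the union of the sets
\[
\mathcal F_A=\{f\in\mathcal H:\ E_s(f)\le A^s|f|_s\text{ for all }s\ge A\},\qquad A=1,2,\dots .
\]
They are closed, because $E_s$ is a supremum of continuous seminorms. By Baire's theorem it suffices to show that they have no interior.

Otherwise there are a polynomial $g$ and $r,\delta>0$ such that $g+v\in\mathcal F_A$ whenever $\max_{|z|\le r}|v(z)|\le\delta$. Let $G=\sup_s|g|_s<\infty$. For such $v$ and $s\ge A$,
\[
E_s(v)\le E_s(g+v)+E_s(g)\le A^s(|v|_s+2G).
\]
By homogeneity, every $v\in\mathcal H$ satisfies
\[
E_s(v)\le A^s\Big(|v|_s+\frac{2G}\delta\max_{|z|\le r}|v(z)|\Big),\qquad s\ge A .
\]
Apply Proposition~\ref{prop:key} with $A_j=2A$ and $\omega=\Omega p$. Take $p\ge\max\{A,3\}$ so large that $\tau\omega\ge1$ and $(2G/\delta)e^{2r\omega}\le(\tau\omega)^p$. For $|\zeta|\le2\omega$ and $s\ge p$ we then have
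\[
E_s(e^{\zeta x})\le2A^s\max\{|\zeta|,\tau\omega\}^s\|e^{\zeta x}\|,
\]
which contradicts \eqref{eq:key}.
\end{proof}

\begin{remark}
The results of this section also hold in the maximum norm. The norm enters the proof of Proposition~\ref{prop:key} only through \eqref{eq:sum}, which in that case follows at once from $\|f_\mu\|_\infty=1$ and $\Re\mu\le2$.
\end{remark}

\section{A polynomial basis that attains the bound}\label{sec:upper}

We now assume (a). Replacing $L_s$ by $\min\{L_s,s\}$ preserves (a), so we may suppose that $L_s\le s$. The letter $C$ denotes constants that depend only on the sequence $(L_s)$.

\subsection{Construction of the basis}

Put $L_{-1}=L_0=1$ and $\alpha_j=\gamma/(jL_{j-2})$ for $j\ge1$, with $\gamma$ chosen so that $\sum\alpha_j=1$. Let $\nu'$ be the infinite convolution of the functions $\alpha_j^{-1}\mathbf 1_{[0,\alpha_j]}$, and let $\nu(0)=0$. By \cite[Thm.~1.3.5]{Hor}, $\nu$ is smooth, $\nu'$ is supported in $[0,1]$, and $|\nu^{(j)}|\le2^{j-1}/(\alpha_1\cdots\alpha_j)$. By symmetry, $\nu(t)+\nu(1-t)=1$. Define
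\[
b(\xi)=\sin\Big(\frac\pi2\nu(3|\xi|-1)\Big)\cos\Big(\frac\pi2\nu\big(\tfrac32|\xi|-1\big)\Big),\qquad
\Psi(t)=\int_{\mathbb R}b(\xi)e^{2\pi i\xi t}\,d\xi .
\]
The function $b$ vanishes unless $\frac13<|\xi|<\frac43$. The function $\Psi$ is real and even, and $\Psi(t-\frac12)$ is a Meyer wavelet. The proof of the following decay estimate is adapted from \cite[Thm.~3.1]{IPX}.

\begin{lemma}\label{lem:decay}
For $s\ge1$ and real $t$ we have $(1+|t|/s)^s|\Psi(t)|\le(CL_s)^s(1+|t|)^{-2}$.
\end{lemma}
\begin{proof}
For $1\le j\le s+2$ we have $|\nu^{(j)}|\le j!(2L_s/\gamma)^j$. So at any $\xi>0$ the Taylor polynomials of degree $s+2$ of $\nu(3\xi-1)$ and $\nu(\frac32\xi-1)$ are bounded by $2$ on a complex disc of radius $\gamma/(12L_s)$. Substituting them in the formula for $b$ and using Cauchy's estimate gives $|b^{(s+2)}|\le(s+2)!(CL_s)^{s+2}$. Integration by parts and $L_s\le s$ now yield
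\[
|t|^{s+2}|\Psi(t)|\le s^s(CL_s)^s .
\]
This proves the lemma for $|t|\ge s$. For $|t|<s$ it follows from $|\Psi|\le2$.
\end{proof}

The constant $1$ and the periodized wavelets
\[
W_{n,k}(\theta)=\sqrt n\sum_{l\in\mathbb Z}\Psi\Big(\frac{n\theta}{2\pi}+nl-k-\frac12\Big)
=\frac1{\sqrt n}\sum_{m\in\mathbb Z}b\Big(\frac mn\Big)e^{im(\theta-(2k+1)\pi/n)},
\]
with $n=1,2,4,\dots$ and $0\le k<n$, form an orthonormal basis of $L^2(d\theta/2\pi)$ on the circle \cite[\S9.3]{Dau}. We have $W_{1,0}=-\sqrt2\cos\theta$ and $W_{n,k}(-\theta)=W_{n,n-1-k}(\theta)$. Passing to the even functions $(W_{n,k}+W_{n,n-1-k})/\sqrt2$ and setting $x=\cos\theta$, we obtain an orthonormal basis on $[-1,1]$. It consists of $1$, $\sqrt2\,T_1$ and
\begin{equation}\label{eq:basis}
\varphi_{n,k}=\sqrt{\frac8n}\sum_{n/3<m<4n/3}b\Big(\frac mn\Big)\cos\frac{(2k+1)m\pi}n\;T_m,\qquad n=2,4,8,\dots,\quad0\le k<\frac n2 .
\end{equation}
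We call $n$ the \emph{level}. Three properties can be read off from \eqref{eq:basis}.
\begin{itemize}
\item If the basis is numbered level by level from $0$, then level $n$ occupies the positions $n/2+1,\dots,n$. This gives the degree bound in (c).
\item The expansion up to level $N$ reproduces polynomials of degree at most $2N/3$. It therefore converges geometrically for functions analytic near $[-1,1]$.
\item The coefficients at each level are a cosine transform of the numbers $b(m/n)a_m$. Once $b$ is tabulated, all levels up to $N$ follow from the Chebyshev coefficients in $\mathcal O(N\log N)$ operations.
\end{itemize}

\subsection{Estimates for a single level}

Fix $s\ge1$, a level $n\ge64s$ and numbers $|\delta_k|\le1$. The perturbation at this level is
\[
S_nf=\sum_{0\le k<n/2}\delta_k\langle f,\varphi_{n,k}\rangle\varphi_{n,k}.
\]
We identify a function of $x$ with the corresponding even function of $\theta$, and a hat denotes Fourier coefficients in $\theta$. The superscript $(s)$ always refers to $x$. In this subsection $\|\cdot\|$ may be either the $L^2$ norm or the maximum norm.

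We pass from $f^{(s)}$ to $(S_nf)^{(s)}$ in three steps: integration, perturbation and differentiation. The intermediate results are measured with the weight $\sigma^{-s}$, where
\[
\sigma(\theta)=|\sin(\theta+i\lambda)|=(\sin^2\theta+\sinh^2\lambda)^{1/2},\qquad\lambda=\frac{16s}n\le\frac14 .
\]
The point of this choice is that $1/\sin(\theta+i\lambda)$ has only positive frequencies. Thus, if $U$ is a trigonometric polynomial with frequencies $\ge m_0$, then $V=U/\sin^j(\cdot+i\lambda)$ also has frequencies $\ge m_0$, and
\begin{equation}\label{eq:shift}
\|V(\cdot+iy)\|\le e^{-m_0y}\|V\|=e^{-m_0y}\|\sigma^{-j}U\|,\qquad y\ge0 .
\end{equation}
We also use the familiar recurrence
\begin{equation}\label{eq:rec}
2m\,\widehat{f^{(j)}}(m)=\widehat{f^{(j+1)}}(m-1)-\widehat{f^{(j+1)}}(m+1),\qquad m\in\mathbb Z,
\end{equation}
which expresses $d/d\theta=-\sin\theta\,d/dx$.

Fix $w\in C_c^\infty(\frac14,2)$ with $0\le w\le1$ and $w=1$ on $[0.3,1.5]$. For $f\in C^\infty[-1,1]$ put
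\[
G_n(\theta)=\sum_{m>0}w(m/n)\,\widehat{f^{(s)}}(m)\,e^{im\theta}.
\]

\begin{lemma}\label{lem:int}
There is an even trigonometric polynomial $F$ with $S_nF=S_nf$ and
\[
\|\sigma^{-s}F\|\le2(10/n)^s\|G_n\| .
\]
\end{lemma}
\begin{proof}
Let $U_0=G_n$. For $1\le j\le s$ let $U_j$ be the antiderivative in $\theta$, with mean zero, of $-U_{j-1}\sin\theta$. All frequencies that occur exceed $n/4-s>n/5$. The coefficients of the $U_j$ obey the recurrence \eqref{eq:rec}, and $w(m/n)=1$ for $n/3-s\le m\le4n/3+s$. Hence $\widehat U_s(m)=\widehat f(m)$ for $n/3\le m\le4n/3$, and $F(\theta)=U_s(\theta)+U_s(-\theta)$ satisfies $S_nF=S_nf$.

Write $U=-U_{j-1}\sin\theta$ and $V=U/\sin^j(\cdot+i\lambda)$. Then
\[
U_j(\theta)=-i\int_0^\infty U(\theta+iy)\,dy,\qquad
\frac{|\sin(\theta+i\lambda+iy)|}{\sigma(\theta)}\le\frac{\sinh(\lambda+y)}{\sinh\lambda}\le e^{y\coth\lambda}.
\]
Moreover $j\coth\lambda\le s+n/16<n/10$. With \eqref{eq:shift} and $|\sin\theta|\le\sigma(\theta)$ we obtain
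\[
\|\sigma^{-j}U_j\|\le\int_0^\infty e^{ny/10}\|V(\cdot+iy)\|\,dy\le\frac{10}n\|\sigma^{-j}U\|\le\frac{10}n\|\sigma^{-(j-1)}U_{j-1}\| .
\]
The lemma follows by induction, since $\sigma$ is even.
\end{proof}

The factor $L_s^s$ arises only in the next step.

\begin{lemma}\label{lem:pert}
Every even trigonometric polynomial $F$ satisfies
\[
\|\sigma^{-s}S_nF\|\le(CL_s)^s\|\sigma^{-s}F\| .
\]
\end{lemma}
\begin{proof}
Extend $\delta_k$ to $\mathbb Z$ by $\delta_{n-1-k}=\delta_k$ and $\delta_{k+n}=\delta_k$. As $F$ is even, $S_nF=\sum_{k=0}^{n-1}\delta_k\langle F,W_{n,k}\rangle W_{n,k}$. In the variables $t=n\theta/2\pi$ and $t'=n\theta'/2\pi$ this reads
\[
S_nF(\theta)=\int_{\mathbb R}\sum_{k\in\mathbb Z}\delta_k\Psi(u_k)\Psi(u_k')F(\theta')\,dt',\qquad
u_k=t-k-\tfrac12,\quad u_k'=t'-k-\tfrac12 .
\]
The function $\sigma$ has Lipschitz constant at most $1$, and $\sigma\ge\lambda$. So for every $k$,
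\[
\frac{\sigma(\theta')}{\sigma(\theta)}\le1+\frac{|t-t'|}{2s}\le1+\frac{\max\{|u_k|,|u_k'|\}}s .
\]
We apply Lemma~\ref{lem:decay} with order $s$ to the larger of $|u_k|$ and $|u_k'|$, and with order $1$ to the smaller. This gives
\[
\frac{\sigma(\theta')^s}{\sigma(\theta)^s}\sum_k|\Psi(u_k)\Psi(u_k')|
\le\sum_k\frac{(CL_s)^s}{(1+|u_k|)^2(1+|u_k'|)^2}\le\frac{(CL_s)^s}{(1+|t-t'|)^2}.
\]
Thus $\sigma^{-s}|S_nF|$ is bounded by the convolution of $\sigma^{-s}|F|$ with this kernel, and Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:diff}
Every polynomial $q$ of degree at most $2n$ satisfies $\|q^{(s)}\|\le(Cn)^s\|\sigma^{-s}q\|$.
\end{lemma}
\begin{proof}
Let $\theta\in[0,\pi]$. Each complex number is $\cos\zeta$ for some $\zeta$ with $\Re\zeta\in[0,\pi]$. If $|\zeta-\theta|>\lambda$, then the identity $|\sin(a+iy)|^2=\sin^2a+\sinh^2y$ and the concavity of the sine on $[0,\pi]$ give
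\[
\Big|\sin\frac{\zeta+\theta}2\Big|\ge\Big|\sin\frac{\zeta-\theta}2\Big|>\frac\lambda\pi,\qquad
\Big|\sin\frac{\zeta+\theta}2\Big|\ge\frac{\sin\theta}2 .
\]
As $\sigma\le\sin\theta+2\lambda$, it follows that $|\cos\zeta-\cos\theta|>\lambda\sigma(\theta)/14$. The disc of this radius about $\cos\theta$ therefore lies in the image of $|\zeta-\theta|\le\lambda$.

Put $Q(\zeta)=q(\cos\zeta)$ and note that $s!(14/\lambda)^s\le n^s$. Cauchy's estimate and the mean value inequality for $|Q|^2$ yield
\begin{equation}\label{eq:area}
|q^{(s)}(\cos\theta)|^2\le\frac{n^{2s}}{\pi\lambda^2}\int_{-2\lambda}^{2\lambda}\int_{-2\lambda}^{2\lambda}\frac{|Q(\theta+a+iy)|^2}{\sigma(\theta)^{2s}}\,da\,dy .
\end{equation}
By symmetry this holds for all real $\theta$. For $|a|\le2\lambda$ and $0\le y\le2\lambda$ we have $|\sin(\theta+a+iy+i\lambda)|\le7\sigma(\theta)$. So \eqref{eq:shift} with $m_0=-2n$ gives
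\[
\|\sigma^{-s}Q(\cdot+a+iy)\|\le7^se^{4n\lambda}\|\sigma^{-s}Q\|=C^s\|\sigma^{-s}Q\| .
\]
The same bound holds for $-2\lambda\le y<0$, because $Q$ and $\sigma$ are even. It remains to integrate \eqref{eq:area} over $\theta$, or to take its maximum.
\end{proof}

Combining the three lemmas, we have in both norms
\begin{equation}\label{eq:level}
\|(S_nf)^{(s)}\|\le(CL_s)^s\|G_n\|,\qquad n\ge64s .
\end{equation}

\subsection{Summation over the levels}

We return to the $L^2$ norm. Differentiation creates low frequencies, so the functions $g_n=(S_nf)^{(s)}$ are not orthogonal. The next lemma shows that they are nearly so.

\begin{lemma}\label{lem:orth}
For levels $n\ge n'\ge64s$ we have $|\langle g_n,g_{n'}\rangle|\le C^s(n'/n)^{1/2}\|g_n\|\,\|g_{n'}\|$.
\end{lemma}
\begin{proof}
We first claim that a polynomial $P$ of degree less than $d$ satisfies, for integers $M\ge d$,
\begin{equation}\label{eq:discrete}
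\max_{0\le m\le M-1}|P(m)|^2\le\frac{2d(4e)^{2d}}M\sum_{m=0}^{M-1}|P(m)|^2 .
\end{equation}
Let $l=\lfloor M/d\rfloor\ge M/(2d)$. For $0\le r<l$, interpolate $P$ at the nodes $r+jl$, $0\le j<d$. On $[0,M-1]$ the $j$-th Lagrange polynomial is bounded by $(2d)^{d-1}/(j!(d-1-j)!)$, and the sum of these bounds is at most $(4e)^d$. Hence $|P(m)|^2\le(4e)^{2d}\sum_j|P(r+jl)|^2$. Averaging over $r$ proves \eqref{eq:discrete}.

The Fourier coefficients of $S_nf$ vanish for $|m|\le n/3$. By \eqref{eq:rec} and induction, on the even integers in this range $\widehat g_n(m)$ agrees with a polynomial in $m$ of degree at most $2s-2$. The same is true on the odd integers. Each class has at least $n/4$ elements, so \eqref{eq:discrete} with $d=2s$ gives
\[
|\widehat g_n(m)|^2\le\frac{C^s}n\|g_n\|^2,\qquad|m|\le n/3 .
\]
If $n'\le n/4$, then $g_{n'}$ only has frequencies $|m|<4n'/3\le n/3$, and the lemma follows from the Cauchy--Schwarz inequality. The cases $n'=n/2$ and $n'=n$ are trivial.
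\end{proof}

\begin{proof}[Proof that (a) implies (c) in Theorem~\ref{thm:main}]
Consider one of the finite sums in \eqref{eq:E}, and write it as $q^{(s)}+\sum_{n\ge64s}g_n$. Here $q$ collects the first two terms and the levels $n<64s$.

The polynomial $q$ has degree less than $86s$, and $\|q\|\le\|f\|$ by orthonormality. Since $|T_m(z)|\le5^m$ for $|z|\le2$, we have $|q(z)|\le C^s\|f\|$ on that disc. Cauchy's estimate gives
\begin{equation}\label{eq:low}
\|q^{(s)}\|_\infty\le C^ss!\,\|f\| .
\end{equation}

For the other levels we use Lemma~\ref{lem:orth}, the fact that the levels are powers of $2$, and then \eqref{eq:level}:
\[
\Big\|\sum_{n\ge64s}g_n\Big\|^2\le C^s\sum_{n\ge64s}\|g_n\|^2\le(CL_s)^{2s}\sum_{n\ge64s}\|G_n\|^2\le3(CL_s)^{2s}\|f^{(s)}\|^2 .
\]
The last step holds because each frequency occurs in at most three of the $G_n$. Together with \eqref{eq:low} this proves \eqref{eq:upper}, and Theorem~\ref{thm:main} is established.
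\end{proof}

\begin{remark}
If $f$ is a polynomial of degree at most $N$, with $N\ge2$, then $G_n=0$ for $n\ge4N$. Also $\|G_n\|_\infty\le C\|f^{(s)}\|_\infty$, because $w$ is smooth. By \eqref{eq:level} and \eqref{eq:low}, the sums in \eqref{eq:E} are then bounded pointwise by
\[
(CL_s)^s\log N\,\|f^{(s)}\|_\infty+C^ss!\,\|f\|_\infty .
\]
\end{remark}

\section{Coefficients computed in the complex plane}\label{sec:contour}

A contour integral need not deliver every coefficient with small relative error. The bound \eqref{eq:upper} nevertheless controls the errors that do occur. Let $f$ be analytic on and inside a rectifiable Jordan curve $\Gamma$ with $[-1,1]$ in its interior. In the basis of \S\ref{sec:upper},
\[
c_k(f)=\frac1{2\pi i}\oint_\Gamma f(z)\,c_k(K_z)\,dz,
\]
where $c_k(K_z)$ is given explicitly by \eqref{eq:kernel} and \eqref{eq:basis}. Relative errors $\epsilon$ in the integrand, as considered in \cite{Bor,WH}, lead to values $\tilde c_k$ with
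\begin{equation}\label{eq:model}
|\tilde c_k-c_k(f)|\le\frac\epsilon{2\pi}\oint_\Gamma|f(z)|\,|c_k(K_z)|\,|dz| .
\end{equation}

\begin{corollary}
Assume (a), use the basis of \S\ref{sec:upper}, and let $d(z)=\operatorname{dist}(z,[-1,1])$. If \eqref{eq:model} holds for $k\le N$, then for all $s\ge1$,
\[
\Big\|\sum_{k=0}^N\big(\tilde c_k-c_k(f)\big)\varphi_k^{(s)}\Big\|
\le\epsilon\,(CL_s)^s\,\frac{s!}{2\pi}\oint_\Gamma|f(z)|\Big(\frac1{d(z)^{s+1}}+\frac1{d(z)}\Big)|dz|,
\]
with $C$ independent of $f$, $\Gamma$, $N$ and $s$.
\end{corollary}
\begin{proof}
By \eqref{eq:model} there are measurable functions $\delta_k(z)$ with $|\delta_k(z)|\le1$ and
\[
\tilde c_k-c_k(f)=\frac\epsilon{2\pi}\oint_\Gamma|f(z)|\,\delta_k(z)c_k(K_z)\,|dz| .
\]
By Minkowski's inequality the norm to be estimated is at most $\frac\epsilon{2\pi}\oint_\Gamma|f(z)|E_s(K_z)\,|dz|$. Now apply \eqref{eq:upper} to $K_z$.
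\end{proof}

For contours within distance $1$ of the interval, this is $(CL_s)^s$ times the standard error bound for evaluating $f^{(s)}$ directly from Cauchy's formula on $\Gamma$. In contrast with Example~\ref{ex:pole}, the factor does not grow as the singularities of $f$ approach the interval.

\section{Conclusion}\label{sec:conclusion}

Under worst-case relative errors in the coefficients, no linear expansion in smooth functions on an interval can be differentiated repeatedly without loss. Up to a lower-order term, a loss factor $(CL_s)^s$ with nondecreasing $L_s$ is attainable exactly when $\sum1/(sL_s)$ converges. Redundancy does not improve on this threshold, since an orthonormal basis of polynomials already attains it.

The constant $C$ that comes out of \S\ref{sec:upper} is very large, and we make no claim about performance in double precision. Some questions remain open:
\begin{itemize}
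\item How small can the constants be made for the first few derivatives?
\item Does the same threshold hold for orthonormal bases when the rounding errors are independent random variables?
\item How much of the loss can be avoided, at comparable storage, by representations that depend nonlinearly on $f$, such as rational approximations?
\end{itemize}

\end{document}
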